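# Near-Optimality of Exchange Search for D-Optimal Sensor Placement on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider signals spanned by the first $K$ Laplacian eigenvectors of a connected weighted graph on $n$ vertices, with relative eigengap $\gamma>0$. Suppose that the graph is planar or, more generally, excludes a fixed minor. We prove that a nonsingular sensor placement that cannot be improved by relocating $(\log(n/\gamma)/\varepsilon)^{O(1)}$ sensors has log-determinant within $\varepsilon K$ of the global optimum. With at least $K$ sensors, including the critical case of exactly $K$, its D-efficiency is therefore at least $1-\varepsilon$. This gives a quasi-polynomial approximation scheme whenever $1/\gamma$ is at most quasi-polynomial. Nothing else is assumed about the weights, the degrees, the bandwidth, or the coherence of the eigenvectors. Without an excluded minor, some fixed efficiency is NP-hard to reach, even with bounded degree and a constant eigengap. The proof rests on two structural results for minor-free graphs: an approximate converse to Cauchy interlacing, and a separator theorem for the numerical rank of the spectral projector.

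*Keywords:* D-optimal design, exchange method, graph signal sampling, excluded minors, random spanning trees.

## 1. Introduction

The classical way to compute a D-optimal design is to exchange a few points at a time until no exchange helps [9]. When sensors greatly outnumber the dimension $K$ of the signal space, single exchanges already give a near-optimal design [14, 17]. When there are only about $K$ sensors, the best general efficiency guarantee for a polynomial-time algorithm is $1/e$ [20, 24], and efficiency close to one is NP-hard [8]. That hardness result concerns arbitrary signal spaces. In sensor placement the space usually consists of smooth signals on a physical network, and one may hope for more.

Picture a city that monitors traffic with a small stock of movable counters. After each update of its signal model, it relocates a few counters at a time and stops when no small group can do better. Could a rearrangement of the whole fleet still be far superior? The determinant couples all the sensors, and the eigenvectors depend on the entire network, so a planar street map gives no obvious protection.

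Yin and Schaposnik [28] distinguish four questions about such updates: how many sensors are replaced, how far they travel, whether a local region contains a global optimum, and whether an update algorithm succeeds. They treat the second and third by means of a distance margin, and leave the fourth open. We answer it, up to an arbitrarily small loss, for exchange search on minor-free graphs. Our findings are as follows.

1. *Small exchanges suffice.* On a graph excluding a fixed minor, a nonsingular placement that is stable under exchanges of $(\log(n/\gamma)/\varepsilon)^{O(1)}$ sensors is within $\varepsilon K$ of the optimal log-determinant (Theorem 6.3). No margin is needed.

2. *A converse to interlacing.* On such a graph, grounding $O(K\log^5n\log(1/\delta))$ suitable vertices raises the bottom of the spectrum to $(1-\delta)\lambda_{K+1}$, whatever the weights (Theorem 3.3).

3. *Separators for the projector.* On such a graph, every vertex set splits into small parts whose interactions through the spectral projector have small total numerical rank (Theorem 5.3).

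4. *Why a restriction on the graph is needed.* On general graphs of bounded degree, a fixed efficiency below one is NP-hard to reach (Theorem 7.1).

The main result has three limits. An exchange restricts how many sensors move, not how far, so we do not analyze the hop-limited per-sensor updates of [21]. The error $\varepsilon K$ is weak when there are far fewer than $K$ sensors. Finally, the exponents are large, so the theorem is an asymptotic statement and not a practical prescription.

Section 2 reviews earlier work and fixes notation. Sections 3–5 prove the structural results, Section 6 applies them to exchange search, and Section 7 proves hardness.

## 2. Background and Setup

### 2.1 Related work

Four lines of work bear on the problem.

1. **D-optimal design and graph sampling.** The guarantees in [14, 17, 20, 24] hold for arbitrary vectors. In particular, Lau and Zhou [14] prove efficiency $(m-K-1)/m$ for single exchanges with $m$ sensors, which gives nothing at $m=K$. Recent work extends constant-efficiency guarantees to partition constraints [1]. For graph signals, greedy and determinantal methods are studied in [5, 26]. We know of no published approximation scheme for D-optimal placement at $m=K$ on planar graphs.

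2. **Local search and separators.** Comparing a local and a global optimum through a separator is due to Mustafa and Ray [19] and Chan and Har-Peled [6]; see [7] for clustering in minor-free metrics. We follow that plan. Here the two solutions interact through a dense matrix, so numerical rank takes the place of separator size.

3. **Spectra of minor-free graphs.** Biswal, Lee and Rao [4] and Kelner, Lee, Price and Teng [12] bound eigenvalues in terms of the maximum degree, using intersections of flows and a duality with metrics. We combine their method with a theorem of Schild, Rao and Srivastava [23], which lets us replace degree by electrical capacity. Sampling sets whose complements have a large Dirichlet eigenvalue go back to Pesenson [22].

4. **Green's functions and numerical rank.** Bebendorf and Hackbusch [3] prove low-rank approximations for uniformly elliptic operators on Euclidean domains. For arbitrary weights we use instead the relation between minors and loop-erased walks found by Fomin [10], together with the entropy analysis of the cut-matching game in [13].

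### 2.2 Setup

**Assumption 2.1 (Minor-free signal graph).** The graph $G=(V,E)$ is connected, has $n\ge8$ vertices and positive edge weights, and has no minor $\mathsf K_h$, the complete graph on $h\ge3$ vertices. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. The bandwidth satisfies $1\le K<n$ and
$$\gamma:=1-\lambda_K/\lambda_{K+1}>0 .$$

This assumption is in force through Section 6. Planar graphs satisfy the minor condition with $h=5$. We put $\ell:=\log(4n/\gamma)$. The positive constants $C,c$ are absolute, and $C_h,c_h$ depend only on $h$; all may change from line to line. For a matrix $M$, we write $M_{XY}$ for a submatrix and $M_X$ for $M_{XX}$. The coordinate projection onto $X$ is $D_X$.

Let $U\in\mathbb R^{n\times K}$ hold the first $K$ orthonormal eigenvectors, with rows $u_x^\top$, and let $\Pi=UU^\top$. A *placement* is a set $S\subseteq V$ of $m$ vertices. Let $\mu_1(S)\ge\mu_2(S)\ge\cdots$ be the eigenvalues of $\Pi_S$, put $m_*=\min\{m,K\}$, and define
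$$F(S):=\sum_{j\le m_*}\log\mu_j(S),\qquad F^\star:=\max_{|S|=m}F(S).$$
Thus $F(S)=\log\det\Pi_S$ for $m\le K$, and $F(S)=\log\det\sum_{x\in S}u_xu_x^\top$ for $m\ge K$. These are the two objectives of [28]. For $m\ge K$, the *D-efficiency* of $S$ is $\exp((F(S)-F^\star)/K)$.

**Definition 2.2 (Stable placement).** A placement $S$ is *$(k,\zeta)$-stable* if $F(S)>-\infty$ and $F(S')\le F(S)+\zeta$ for every placement $S'$ with $|S'\setminus S|\le k$.

**Definition 2.3 (Numerical rank).** We write $\operatorname{rk}_\theta M$ for the number of singular values of $M$ exceeding $\theta$. Equivalently, it is the least rank of a matrix within operator distance $\theta$ of $M$.

A partition $W=W_1\cup W_2$ is *balanced* if both parts have size at most $3|W|/4$.

A *Stieltjes matrix on $G$* is a real positive definite matrix $A$, indexed by a subset of $V$, whose off-diagonal entries $-w_{xy}$ are nonpositive and vanish unless $xy\in E$. Its inverse is entrywise nonnegative. Deleting an index $v$ changes the inverse, extended by zero, to
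$$A^{-1}-\frac{A^{-1}e_ve_v^\top A^{-1}}{(A^{-1})_{vv}}. \tag{2.1}$$
If $g>0$ entrywise and $\psi=A^{-1}g$, then $\psi>0$, and a comparison of row sums gives
$$\operatorname{diag}(\psi)A\operatorname{diag}(\psi)=L_c+\operatorname{diag}(\kappa),\qquad c_{xy}=w_{xy}\psi_x\psi_y,\quad\kappa_x=\psi_xg_x . \tag{2.2}$$
Here $L_c$ is the Laplacian with conductances $c$. We call $L_c+\operatorname{diag}(\kappa)$, with $\kappa>0$, a *network*, and regard $\kappa_x$ as the conductance from $x$ to an extra ground vertex $o$.

### 2.3 Results used from the literature

- **Mader's theorem [18].** For each graph $\Gamma$ there is an integer $a$ such that every simple graph with $N$ vertices and more than $aN$ edges contains a subdivision of $\Gamma$.
- **Localization of electrical flows [23].** In a connected graph on at most $n+1$ vertices, with conductances $c_e$, signed incidence vectors $b_e$ and Laplacian $\hat L$, the matrix with entries $\sqrt{c_ec_f}\,|b_e^\top\hat L^+b_f|$ has operator norm at most $C\log^2n$.
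- **Padded partitions [2].** A pseudometric space on at most $n$ points, with infinite distances allowed, has a random partition into parts of diameter at most $1/2$ such that each point, with probability at least $3/4$, is at distance at least $c/\log n$ from all other parts.
- **Uniform multicommodity flow [15].** Suppose that, in a multigraph on $N\ge2$ vertices, every set $X$ is left by at least $\phi|X|(N-|X|)$ edges, where $\phi>0$. Then two independent uniform vertices can be joined by a random path that uses each edge with probability at most $C\log N/(\phi N^2)$.
- **Wilson's algorithm [27].** A spanning tree of a network, with probability proportional to the product of its conductances, can be grown from $\{o\}$ as follows. Take the vertices in any fixed order, run the random walk from each until it hits the current tree, and add its loop-erasure.

The excluded minor enters only through the next lemma, a variant of one in [4]. A *drawing* of a graph $\Gamma$ maps its vertices to vertices of $G$ and its edges to walks joining the images of their ends. It is *clean* if edges with no common end receive vertex-disjoint walks. Let $\Gamma_h$ be $\mathsf K_h$ with every edge replaced by a path of three edges; it has $h^2$ vertices.

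**Lemma 2.4 (Clean drawings).** *No subdivision of $\Gamma_h$ has a clean drawing. Hence there is an integer $a_h\ge1$ such that a simple graph on $N$ vertices with a clean drawing has at most $a_hN$ edges.*

*Proof.* Suppose a subdivision has a clean drawing. For each vertex $u$ of $\mathsf K_h$, let $B_u$ be the union of the walks of the edges incident to $u$. These sets are connected and pairwise disjoint. The remaining edges of the subdivided edge $uv$ give a walk from $B_u$ to $B_v$. It avoids every other $B_w$ and every other such walk, so $G$ has a $\mathsf K_h$ minor. This is a contradiction. The second claim follows from Mader's theorem. ∎

## 3. Grounding the Low Frequencies

By Cauchy interlacing, grounding $K$ vertices cannot raise the bottom of the spectrum above $\lambda_{K+1}$. We show that polylogarithmically many times as many vertices nearly reach this value. The proof has three steps. Lemma 3.1 shows that well-spread random paths must meet. Lemma 3.2 converts these meetings into a vertex of large capacity, unless the network splits cheaply into many pieces. Theorem 3.3 grounds such vertices greedily.

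Let $\kappa$ be a positive probability vector on the vertices of a subgraph of $G$, and let $N\ge1$ be an integer. A random simple path $P$ in that subgraph, possibly a single vertex, is *admissible* if
$$\Pr(P\text{ starts at }x)\le4\kappa_x,\qquad\Pr(P\text{ runs from }x\text{ to }y)\le4N\kappa_x\kappa_y .$$

**Lemma 3.1 (Admissible paths meet).** *Two independent copies of an admissible path share a vertex with probability $p\ge c_h/N$.*

*Proof.* Draw $x_1,\dots,x_M$ independently from $\kappa$, where $M=16a_hN+1$. Given these points, join each pair $i<j$ independently with probability
$$\Pr(P\text{ runs from }x_i\text{ to }x_j)/(4N\kappa_{x_i}\kappa_{x_j}).$$
Draw each resulting edge along an independent copy of $P$ conditioned on these ends.

Each edge is present with probability $1/(4N)$, and its path then has the law of $P$. Edges with no common end are independent. The expected number of edges is $\nu=M(M-1)/(8N)=2a_hM$. The expected number of pairs of edges with no common end and intersecting paths is at most $\nu^2p/2$. Deleting one edge of each such pair leaves a clean drawing. By Lemma 2.4, $\nu-\nu^2p/2\le a_hM=\nu/2$, so $p\ge1/\nu$. ∎

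**Lemma 3.2 (Large capacity or many pieces).** *Let $A=L_c+\operatorname{diag}(\kappa)$ be a network on a subgraph of $G$, let $\bar\kappa=\sum_x\kappa_x$, and let $N\ge1$ be an integer. At least one of the following holds.*

*(a) Some vertex $v$ has $\bar\kappa\,(A^{-1})_{vv}\le C_hN\log^4n$.*

*(b) There are disjoint sets $V_i$ with $\kappa(V_i)\le\bar\kappa/N$, and functions $0\le\chi_i\le\mathbf 1_{V_i}$, such that*
$$\sum_i\langle\kappa,\chi_i\rangle\ge\bar\kappa/2,\qquad\sum_i\chi_i^\top L_c\chi_i\le\bar\kappa .$$

*Proof.* Rescale so that $\bar\kappa=1$, and suppose that (a) fails. Let $\rho=c/\log n$ be the padding radius of Section 2.3. For an admissible path put $q_e=\Pr(e\in P)$ and $\mathcal E(P)=\sum_eq_e^2/c_e$.

We first bound $\mathcal E(P)$ from below. Extend $P$ to a path $\hat P$ by adding the edge from $o$ to its start. The ground edges add at most $\sum_x(4\kappa_x)^2/\kappa_x=16$ to $\mathcal E$. Let $\hat L$ be the Laplacian of the network with $o$ included. If independent copies $P,P'$ meet at $v$, then $e_v-e_o$ is a signed sum of incidence vectors along $\hat P$, and also along $\hat P'$. Hence
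$$(A^{-1})_{vv}=(e_v-e_o)^\top\hat L^+(e_v-e_o)\le\sum_{e\in\hat P}\sum_{f\in\hat P'}|b_e^\top\hat L^+b_f| .$$
Take expectations, and use Lemma 3.1 and the localization of electrical flows:
$$\frac{c_h}{N}\min_v(A^{-1})_{vv}\le C\log^2n\,\bigl(\mathcal E(P)+16\bigr).$$
If the constant in (a) is large enough, every admissible path therefore has $\mathcal E(P)\ge2/\rho^2$.

Next we construct edge lengths. The admissible laws form a compact convex set. If it is nonempty, let $q^*$ attain the least value $\mathcal E^*$ of $\mathcal E$, and put $\xi_e=q_e^*/(c_e\mathcal E^*)$. If it is empty, put $\xi=0$. In both cases $\sum_ec_e\xi_e^2\le\rho^2/2$. Every admissible path has expected $\xi$-length at least $1$, by first-order optimality of $q^*$.

In the shortest-path pseudometric of $\xi$, fix a partition into parts $V_i$ of diameter at most $1/2$ such that the points at distance at least $\rho$ from all other parts have mass at least $3/4$. Call a part heavy if its mass exceeds $1/N$.

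The heavy parts have total mass less than $1/4$. Otherwise, choose a heavy part in proportion to its mass, choose two independent $\kappa$-distributed points in it, and join them by a shortest path. This path is admissible and has length at most $1/2$, a contradiction.

For the other parts put $\chi_i=\min\{1,\operatorname{dist}(\cdot,V_i^c)/\rho\}$. Then $\sum_i\langle\kappa,\chi_i\rangle\ge1/2$. Each edge meets at most two parts, so $\sum_i\chi_i^\top L_c\chi_i\le2\rho^{-2}\sum_ec_e\xi_e^2\le1$. This proves (b). ∎

**Theorem 3.3 (Approximate converse to interlacing).** *Under Assumption 2.1, where $\gamma=0$ is now also allowed, let $0<\delta\le1/2$. There is a set $Z\subseteq V$ with*
$$|Z|\le C_hK\log^5n\,\log(1/\delta)$$
*such that $f^\top Lf\ge(1-\delta)\lambda_{K+1}\|f\|^2$ for every $f$ vanishing on $Z$.*

*Proof.* Suppose that $L_\Omega\succeq(\lambda_{K+1}-\sigma)I$ for some $\Omega\subseteq V$ and $\sigma>0$. Initially this holds with $\Omega=V$ and $\sigma=\lambda_{K+1}$. We show that deleting at most $C_hK\log^5n$ vertices from $\Omega$ replaces $\sigma$ by $255\sigma/256$. Repeating this $O(\log(1/\delta))$ times proves the theorem. If $\Omega$ ever becomes empty, we are done.

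Put
$$A=I+\frac{128}{\sigma}\bigl(L_\Omega-(\lambda_{K+1}-\sigma)I\bigr).$$
This is a Stieltjes matrix with $A\succeq I$. By interlacing, it has at most $K$ eigenvalues below $129$. Both properties persist as $\Omega$ shrinks. Fix an odd integer $q=O(\log n)$ with $n^{1/q}\le4/3$, and consider the potential
$$\Psi=\mathbf 1^\top A^{-q}\mathbf 1\le n .$$

Suppose that $\Psi\ge n2^{-q}$. Let $g=A^{-(q-1)/2}\mathbf 1$ and $\psi=A^{-1}g$. Hölder's inequality for the spectral measure of $\mathbf 1$ gives
$$\|g\|^2\le n^{1/q}\Psi^{1-1/q}\le2\Psi .$$
Apply Lemma 3.2 with $N=4(K+1)$ to the network (2.2), for which $\bar\kappa=\Psi$.

We claim that (b) is impossible. If it holds, put
$$f_i=\chi_i\psi,\qquad a_i=\langle f_i,g\rangle,\qquad E_i=f_i^\top Af_i,\qquad G_i=\|g\mathbf 1_{V_i}\|^2 .$$
Then $a_i\le\Psi/N$, $\sum a_i\ge\Psi/2$, and $\sum(E_i+G_i)\le4\Psi$. The indices with $E_i+G_i>16a_i$ contribute at most $\Psi/4$ to $\sum a_i$. So at least $N/4=K+1$ indices have $a_i>0$ and $E_i+G_i\le16a_i$. For these, Cauchy–Schwarz gives
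$$E_i/\|f_i\|^2\le E_iG_i/a_i^2\le64 .$$
The $f_i$ have disjoint supports, and each edge meets at most two of them. By (2.2), a combination $f=\sum t_if_i$ of these $K+1$ functions satisfies $f^\top Af\le2\sum t_i^2E_i\le128\|f\|^2$. This contradicts the eigenvalue count.

Thus (a) holds, and some $v$ has $\psi_v^2/(A^{-1})_{vv}\ge\Psi/(C_hK\log^4n)$. Delete $v$. By (2.1), the entries of $A^{-1}$ decrease and remain nonnegative. Bound all but the middle factor of the new $A^{-q}$ by the old $A^{-1}$. The new potential is then at most
$$g^\top A^{-1}g-\frac{\psi_v^2}{(A^{-1})_{vv}}\le\Bigl(1-\frac1{C_hK\log^4n}\Bigr)\Psi .$$

After at most $C_hK\log^5n$ deletions, $\Psi<n2^{-q}$. A nonnegative unit Perron vector of $A^{-1}$ has coordinate sum at least $1$, so $\|A^{-1}\|^q\le\Psi$. Hence $\|A^{-1}\|\le2/3$, which says that $L_\Omega\succeq(\lambda_{K+1}-255\sigma/256)I$. ∎

**Remark 3.4.** The theorem fails on the three-dimensional grid. There $\lambda_2$ has order $n^{-2/3}$, and the test function $\mathbf 1_{V\setminus Z}$ shows that reaching $\lambda_2/2$ requires $|Z|\ge cn^{1/3}$.

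## 4. Separators for Green's Matrices

A block of large numerical rank in the inverse of a Stieltjes matrix gives a family of disjoint random paths that is not too unlikely. We show that two such families cannot intersect often. In a minor-free graph, this prevents every balanced cut from having large rank.

### 4.1 Two families of disjoint branches

The *branch* of a vertex in a spanning tree of a network is its path to $o$, with $o$ omitted. The last vertex of the branch is its *root*. The next lemma holds in every network, without any excluded minor.

**Lemma 4.1 (Intersections are costly).** *Take two independent random spanning trees of a network, and two sets $J,J'$ of $r$ vertices. Let $P_a$, $a\in J$, be branches of the first tree, and let $Q_b$, $b\in J'$, be branches of the second. Let $\mathcal D$ be the event that each of the two families is vertex-disjoint. Let $t$ count the pairs $(a,b)$ with $P_a\cap Q_b\ne\emptyset$. Then*
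$$\mathbb E\bigl[\mathbf 1_{\mathcal D}\,e^{t/40}\bigr]\le5^r .$$

*Proof.* Fix a subset of $J$ and a subset of $J'$, and call their members *walls*. Run Wilson's algorithm on the walls first. Let $\mathcal X$ and $\mathcal X'$ be the unions of the wall branches in the two trees.

Color a vertex red if the random walk from it, stopped at $o$, hits $\mathcal X'$ strictly before $\mathcal X$ with probability at most $1/2$. Color it blue otherwise. From a blue vertex, the walk hits $\mathcal X$ strictly before $\mathcal X'$ with probability at most $1/2$.

The *red score* of a sequence of vertices is the largest number of disjoint intervals of the sequence that start at a red vertex and end in $\mathcal X'$. Define the *blue score* in the same way, with blue vertices and $\mathcal X$. The intervals can be chosen greedily, at stopping times. By the strong Markov property, a walk avoids $\mathcal X$ and has red score at least $j$ with probability at most $2^{-j}$. Therefore
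$$\mathbb E\bigl[(3/2)^{\text{red score}};\ \text{the walk avoids }\mathcal X\bigr]\le2,$$
and likewise for blue scores and $\mathcal X'$.

Continue Wilson's algorithm with independent walks from the non-walls. On $\mathcal D$, the walk generating a non-wall $P_a$ avoids $\mathcal X$ until it reaches $o$, and $P_a$ is a subsequence of it. The same holds for $Q_b$ and $\mathcal X'$. Let $\nu$ be the total red score of the non-wall $P_a$ plus the total blue score of the non-wall $Q_b$. For every choice of walls,
$$\mathbb E\bigl[\mathbf 1_{\mathcal D}(3/2)^\nu\bigr]\le4^r. \tag{4.1}$$

Now fix trees in $\mathcal D$, and mark one common vertex $x_{ab}$ for each intersecting pair. The $t$ marks are distinct. At least $t-2r$ of them are last on neither of their two paths. For such a mark, let $x_{ab'}$ be the next mark on $P_a$, and let $x_{a'b}$ be the next mark on $Q_b$. Call $x_{ab}$ *active* if $a',b'$ are walls and $a,b$ are not.

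A red active mark gives the interval of $P_a$ from $x_{ab}$ to $x_{ab'}\in\mathcal X'$. A blue one gives the interval of $Q_b$ from $x_{ab}$ to $x_{a'b}\in\mathcal X$. The final mark of such an interval is not active, so the intervals on any one path are disjoint. Hence $\nu$ is at least the number of active marks.

Choose each index to be a wall independently with probability $1/2$. The average of $\nu$ is then at least $(t-2r)/16$. Averaging (4.1) and using Jensen's inequality gives
$$\mathbb E\bigl[\mathbf 1_{\mathcal D}(3/2)^{t/16}\bigr]\le4^r(3/2)^{r/8}\le5^r .$$
Finally, $(3/2)^{1/16}>e^{1/40}$. ∎

### 4.2 From few intersections to low rank

**Lemma 4.2 (Few intersections give a small cut).** *Let $W\subseteq V$ with $|W|\ge2$. Take a list of paths in $G$, each joining two distinct vertices of $W$. Suppose that at most $t$ ordered pairs of them intersect, counting each path with itself. Then some balanced partition of $W$ separates the ends of at most $C_h\sqrt t\log n$ of the paths.*

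*Proof.* Regard the paths as the edges of a multigraph on $W$. Let $W'\subseteq W$ have size $N\ge2$. Let $\phi$ be the minimum, over nonempty proper subsets $X\subset W'$, of the number of edges from $X$ to $W'\setminus X$ divided by $|X|(N-|X|)$. We claim that
$$\phi\le C_h\sqrt t\,\log n/N^2. \tag{4.2}$$

Every degree is at most $\sqrt t$, so we may assume that $N>h^4$ and $\phi>0$. Map the vertices of $\Gamma_h$ independently and uniformly to $W'$. Route its edges independently by the uniform multicommodity flow. Each route uses a given listed path with probability at most $p=C\log n/(\phi N^2)$.

With probability at least $1/2$, the $h^2$ images are distinct. By Lemma 2.4, two edges with no common end then use listed paths that intersect. The routes of two such edges are independent, so $1/2\le Ch^4tp^2$. This proves (4.2).

Start with $W'=W$. While $|W'|>3|W|/4$, remove from $W'$ the smaller side $X$ of a cut attaining $\phi$. This cuts at most $C_h\sqrt t\log n\,|X|/|W|$ edges. At the end, $W'$ and its complement form the required partition. ∎

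**Theorem 4.3 (Numerical separators).** *Let $A\succeq I$ be a Stieltjes matrix on $G$, indexed by $V$. Let $0<\theta<1$, and let $W\subseteq V$ have size $N\ge2$. There is a balanced partition $W=W_1\cup W_2$ such that, for every complex $z$ with $\operatorname{Re}z\ge0$,*
$$\operatorname{rk}_\theta\bigl((A+z)^{-1}\bigr)_{W_1W_2}\le C_hN^{2/3}\log^2(n/\theta).$$

*Proof.* Let $J,J'$ be disjoint sets of size $r$. Jacobi's complementary minor identity and the Leibniz formula give the expansion
$$\det\bigl((A+z)^{-1}\bigr)_{JJ'}=\sum_{\mathcal P}\pm\,w(\mathcal P)\frac{\det(A+z)_{V\setminus\mathcal P}}{\det(A+z)} .$$
The sum is over families $\mathcal P$ of $r$ disjoint paths from $J$ to $J'$, and $w(\mathcal P)$ is the product of the $w_{xy}$ along them.

Delete the vertices of $\mathcal P$ one at a time. The determinant ratio becomes a product of diagonal entries of matrices $(A_\Omega+z)^{-1}$. By the spectral theorem, each has modulus at most its value at $z=0$.

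Consider the network (2.2) with $g=\mathbf 1$, so that $\psi\le\sqrt n$. By the matrix-tree theorem, the branches from $J$ form a given family $\mathcal P$ with probability
$$w(\mathcal P)\frac{\det A_{V\setminus\mathcal P}}{\det A}\prod_{a\in J}\psi_a^{-1}.$$
Let $\mathcal L(J,J')$ be the event that these branches are disjoint and have root set $J'$. We obtain
$$\Pr\mathcal L(J,J')\ge n^{-r/2}\bigl|\det\bigl((A+z)^{-1}\bigr)_{JJ'}\bigr|. \tag{4.3}$$

Put $r=\lceil C_h'N^{2/3}\log^2(n/\theta)\rceil$ with $C_h'$ large. Call a pair of disjoint $r$-subsets of $W$ *likely* if $\Pr\mathcal L(J,J')\ge(\theta/n^2)^r$. Suppose that every balanced partition has numerical rank at least $r$ for some $z$. By Cauchy–Binet, its block has an $r\times r$ minor of modulus at least $(\theta/n)^r$. By (4.3), there is a likely pair with $J\subseteq W_1$ and $J'\subseteq W_2$.

For each likely pair, independently sample a family of branches conditioned on $\mathcal L(J,J')$. By Lemma 4.1, two given families have at least $t$ intersecting pairs with probability at most $5^r(n^2/\theta)^{2r}e^{-t/40}$. There are at most $n^{4r}$ pairs of families. We may therefore fix the samples so that any two have at most $Cr\log(n/\theta)$ intersecting pairs.

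We now select distinct families one at a time, using the entropy argument of [13]. Attach to each $y\in W$ a probability distribution $p_y$ on $W$, initially the point mass at $y$. When a family is selected, replace the distributions at the two ends of each of its paths by their average. We show that one can always select a further family that raises the total entropy of the $p_y$ by at least $r/4$. Since this total is at most $N\log N$, that is a contradiction.

Suppose that $j$ families have been selected in this way, so $j\le4N\log N/r$. By Lemma 4.2, some balanced partition separates the ends of at most
$$C_h\,j\sqrt{r\log(n/\theta)}\,\log n\le r/2$$
selected paths; the inequality follows from the choice of $r$. Consider the quantity
$$\sum_{y\in W_1}p_y(W_2)+\sum_{y\in W_2}p_y(W_1).$$
It starts at zero, is unchanged by averaging within a side, and grows by at most $1$ with each averaging across the partition. So it is at most $r/2$.

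Select the family of a likely pair across this partition. It is new, since all its $r$ paths cross. Let $\Delta_1,\dots,\Delta_r$ be the total variation distances between the distributions at the ends of these paths. The preceding bound gives $\sum\Delta_i\ge r/2$. By Pinsker's inequality, averaging raises the total entropy by at least $\sum\Delta_i^2\ge r/4$, as required. ∎

## 5. Dividing the Spectral Projector

We first iterate separators, in the manner of nested dissection [16], carrying along a few representative columns chosen by maximal volume [11]. We then express $\Pi$ through resolvents, and use Theorem 3.3 to compare them with resolvents of a Stieltjes matrix.

**Lemma 5.1 (Recursive division).** *Let $M_1,\dots,M_d$ be complex symmetric matrices indexed by $V$, let $b\ge1$, and let $0<\alpha\le1/(20\log n)$. Suppose that every $W\subseteq V$ with $|W|>b$ has a balanced partition with $\sum_j\operatorname{rk}_\theta(M_j)_{W_1W_2}\le\alpha|W|$. Put $\theta'=n^{6\log n}\theta$. Then every $Y\subseteq V$ has a partition into sets $Y_i$ of size at most $b$, with integers $r_i$, such that*
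$$\operatorname{rk}_{\theta'}(M_j)_{Y_i,\,Y\setminus Y_i}\le r_i\ \text{ for all }i,j,\qquad\sum_ir_i\le20\alpha|Y|\log n .$$

*Proof.* Suppose a block is within $\theta$ of a matrix of rank $q<n$. Choose $q$ columns of the latter with maximal volume, and call their indices a *skeleton*. By Cramer's rule, each column of the block is within $(q+1)\theta\le n\theta$ of a combination of its skeleton columns, with coefficients of modulus at most $1$.

Build a binary tree of pairs $X\subseteq W\subseteq Y$, with root $(Y,Y)$. If $|W|>b$, take the assumed partition. Let $J_2\subseteq W_2$ be the union of the skeletons of the blocks $(M_j)_{W_1W_2}$, and define $J_1\subseteq W_1$ from the transposed blocks. The two children are
$$(X\cap W_1,\ W_1\cup J_2),\qquad(X\cap W_2,\ W_2\cup J_1).$$
Each new $W$ has at most $4/5$ of the old size, so the depth is at most $5\log n$. The two new sizes add up to at most $(1+2\alpha)|W|$.

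The sets $X$ at the leaves partition $Y$. Take them as the $Y_i$, with $r_i=|W\setminus X|$. Then
$$\sum_ir_i\le\bigl(e^{10\alpha\log n}-1\bigr)|Y|\le20\alpha|Y|\log n .$$

We claim that at depth $s$, each column $(M_j)_{X,y}$ with $y\in Y\setminus X$ is within $sn^s\theta$ of a combination of the columns indexed by $W\setminus X$, with coefficients of $\ell^1$-norm at most $n^s$. This is vacuous at the root. To pass to the first child, restrict the rows to $X\cap W_1$, and let each column indexed by $X\cap W_2$ represent itself. Then replace every column indexed by $W_2$ by its skeleton combination. This multiplies the coefficient norm by at most $n$ and adds at most $n^{s+1}\theta$ to the error. The second child is symmetric.

At a leaf, the error in operator norm is at most $\sqrt n\,sn^s\theta\le\theta'$. ∎

For the rest of this section, rescale the weights so that $\lambda_{K+1}=1$, and put $\omega=1-3\gamma/4$. The next lemma is a standard sinc quadrature [25].

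**Lemma 5.2 (Rational approximation).** *There are $d\le C\ell^2$ points $z_j$ with $|z_j|=\omega$, and numbers $c_0,\dots,c_d$ with $|c_j|\le1$ for $j\ge1$, such that*
$$\Bigl\|\Pi-c_0I-\sum_{j=1}^dc_j(L-z_j)^{-1}\Bigr\|\le n^{-14}.$$

*Proof.* For an eigenvalue $\lambda$ of $L$, put $x=(\omega-\lambda)/(\omega+\lambda)$. Then $\gamma/8\le|x|\le1$, and the corresponding eigenvalue of $\Pi$ is $(1+\operatorname{sgn}x)/2$. For $0<\eta\le1$ and $y_j=e^{j\eta}$, Poisson summation gives
$$\frac\eta\pi\sum_{j\in\mathbb Z}\frac{2xy_j}{x^2+y_j^2}=\operatorname{sgn}(x)\,\frac\eta\pi\sum_{j\in\mathbb Z}\operatorname{sech}(j\eta-\log|x|)=\operatorname{sgn}(x)+O(e^{-\pi^2/\eta}).$$
Take $\eta=1/(C\ell)$ and keep the terms with $|j|\eta\le C\ell$. For $C$ large, the total error is at most $n^{-14}$. Each summand is the sum of
$$\frac y{x-iy}=-\frac y{1+iy}\Bigl(1+\frac{\omega+z}{\lambda-z}\Bigr),\qquad z=\omega\,\frac{1-iy}{1+iy},$$
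and its complex conjugate. This has the required form. ∎

**Theorem 5.3 (Division of the projector).** *Under Assumption 2.1, let $0<\beta\le1$. Every $Y\subseteq V$ has a partition into sets $Y_i$ of size at most $C_h\ell^{45}\beta^{-3}$ such that*
$$\sum_i\operatorname{rk}_{n^{-13}}\Pi_{Y_i,\,Y\setminus Y_i}\le\beta\,(|Y|+K).$$

*Proof.* Take $Z$ from Theorem 3.3 with $\delta=\gamma/4$. It is nonempty, and $|Z|\le C_hK\ell^6$. Put $t=4n/\gamma$ and $B=L+tD_Z$.

Write any vector as $f=f_0+f_1$, where $f_1$ agrees with $f$ on $Z$ and is harmonic elsewhere. Then $f_0$ vanishes on $Z$ and $f_0^\top Lf_0\le f^\top Lf$. The maximum principle gives $\|f_1\|\le\sqrt n\,\|D_Zf\|$. By Cauchy–Schwarz,
$$\|f\|^2\le\Bigl(\frac1{1-\gamma/4}+\frac nt\Bigr)f^\top Bf\le\frac{f^\top Bf}{1-\gamma/2}.$$
Hence $A=\frac4\gamma(B-\omega)$ is a Stieltjes matrix with $A\succeq I$.

For the poles of Lemma 5.2, put
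$$M_j=\frac\gamma4(B-z_j)^{-1}=\Bigl(A+\frac4\gamma(\omega-z_j)\Bigr)^{-1}.$$
Since $\operatorname{Re}(\omega-z_j)\ge0$, Theorem 4.3 applies to all the $M_j$ at once. Take $\theta=e^{-C\ell^2}$. The numerical ranks across its partition of a set $W$ then add up to at most $C_h\ell^6|W|^{2/3}$. So Lemma 5.1 applies with
$$\alpha=c_h\beta\ell^{-9},\qquad b=C_h\ell^{18}\alpha^{-3}.$$
Apply it to $Y'=Y\cup Z$, obtaining parts $Y_i'$ and integers $r_i$.

It remains to pass from $B$ to $L$. Fix a pole $z$. Let $R$, $M$, $Q$ and $D$ be the restrictions to $Y'\times Y'$ of $(L-z)^{-1}$, $(B-z)^{-1}$, $tD_Z$ and $D_{Y_i'}$. Since $Z\subseteq Y'$, the resolvent identity gives $R=M+MQR=M+RQM$. Thus $(I+RQ)(I-MQ)=I$. As $D$ and $Q$ commute,
$$RD-DR=(I+RQ)\,(MD-DM)\,(I+QR).$$

The middle factor is within $4\theta'/\gamma$ of a matrix of rank at most $2r_i$. The circle $|z|=\omega$ is at distance at least $\gamma/4$ from the spectrum of $L$, so each outer factor has norm at most $1+16n/\gamma^2\le e^{2\ell}$. Up to sign, $R_{Y_i',Y'\setminus Y_i'}$ is a block of the left side. It is therefore within $e^{5\ell}\theta'$ of a matrix of rank at most $2r_i$.

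By Lemma 5.2, $\Pi_{Y_i',Y'\setminus Y_i'}$ is within $n^{-14}+de^{5\ell}\theta'$ of a matrix of rank at most $2dr_i$. This error is at most $n^{-13}$ if the constant in $\theta$ is large. Finally,
$$\sum_i2dr_i\le C\alpha\ell^3\bigl(|Y|+C_hK\ell^6\bigr)\le\beta(|Y|+K)$$
if the constant in $\alpha$ is small. Take $Y_i=Y_i'\cap Y$. ∎

## 6. Near-Optimality of Stable Placements

Exchanging one part of a placement can make its determinant vanish. We therefore compare placements through
$$F_\tau(S):=\sum_{j\le m_*}\log(\mu_j(S)+\tau),$$
and show that stability for $F$ carries over to $F_\tau$. Write $\mu(S)=\mu_{m_*}(S)$.

**Lemma 6.1 (Repairing a small eigenvalue).** *If $\tau>0$ and $\mu(S)+\tau<n^{-2}$, then some single exchange raises $F_\tau$ by at least $-\log\bigl(n^2(\mu(S)+\tau)\bigr)$.*

*Proof.* Up to a constant, $F_\tau(S)$ equals $\log\det H$, where $H=\tau I+\sum_{x\in S}u_xu_x^\top$. Removing $x$ multiplies $\det H$ by $\tau\bigl((\Pi_S+\tau I)^{-1}\bigr)_{xx}$. Taking the trace shows that this factor is at least $\tau/(m(\mu_m(S)+\tau))$ for some $x$. Remove that $x$, and call the new matrix $H'$.

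The least eigenvalue of $H'$ is at most $\tau+\mu'$, where $\mu'=0$ if $m\le K$ and $\mu'=\mu(S)$ otherwise. Since $\sum_{y\in V}u_y^\top H'^{-1}u_y=\operatorname{tr}H'^{-1}$, some $y$ has
$$u_y^\top H'^{-1}u_y\ge\frac1{n(\tau+\mu')}>1 .$$
This quantity is below $1$ at the remaining sensors, so $y$ is unoccupied. Adding $y$ multiplies the determinant by at least $1/(n(\tau+\mu'))$. One of $\mu_m(S)$ and $\mu'$ is $\mu(S)$ and the other is $0$, so the product of the two factors is at least $1/(n^2(\mu(S)+\tau))$. ∎

**Lemma 6.2 (Regularized stability).** *Let $S$ be $(k,\zeta)$-stable, with $k\ge1$ and $\zeta\le1/(10n)$, and put $\tau=n^{-11}$. Then $F_\tau(S)\le F(S)+1$. Moreover, $F_\tau(X)\le F_\tau(S)+1/n$ for every placement $X$ with $|X\setminus S|\le k/2$.*

*Proof.* Letting the regularization tend to zero in Lemma 6.1, stability gives $\mu(S)\ge1/(en^2)$. This proves the first claim. If $|X\setminus S|=j$, interlacing gives $\mu_{i+j}(X)\le\mu_i(S)$. All these eigenvalues are at most $1$, so
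$$F_\tau(X)-F_\tau(S)\le j\log(2en^2)\le3j\log n. \tag{6.1}$$

Now let $j\le k/2$. We may assume that $F_\tau(X)\ge F_\tau(S)$. Starting from $X$, apply Lemma 6.1 as long as $\mu+\tau\le n^{-8}$. Each step gains at least $6\log n$. After $i$ steps, (6.1) gives $6i\le3(j+i)$, so the process stops within $j$ steps.

The final placement $X'$ has $|X'\setminus S|\le k$ and $\mu(X')\ge n^{-8}/2$. Hence
$$F_\tau(X)\le F_\tau(X')\le F(X')+2n^{-2}\le F(S)+\zeta+2n^{-2}\le F_\tau(S)+1/n .\qquad∎$$

**Theorem 6.3 (Small exchanges suffice).** *Under Assumption 2.1, let $1\le m\le n$ and $0<\varepsilon\le1$. Put*
$$k=\bigl\lceil C_h\,\varepsilon^{-12}\log^{96}(4n/\gamma)\bigr\rceil,\qquad\zeta=\frac\varepsilon{10n}.$$
*Every $(k,\zeta)$-stable placement $S$ satisfies*
$$F(S)\ge F^\star-\varepsilon K .$$
*In particular, if $m\ge K$, its D-efficiency is at least $1-\varepsilon$.*

*Proof.* Let $T$ be optimal. If $m\le k$, one exchange leads from $S$ to $T$, and the claim is immediate.

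If $m\ge4K/\varepsilon$, single exchanges suffice, as in [14, 17]. Put $H=\sum_{x\in S}u_xu_x^\top$, $\sigma_y=u_y^\top H^{-1}u_y$, and $\sigma=\min_{x\in S}\sigma_x\le K/m\le1/4$. Exchanging a minimizing $x$ for $y\notin S$ multiplies the determinant by at least $(1-\sigma)(1+\sigma_y)$. Stability therefore gives $\sigma_y-\sigma\le\frac43(2\zeta+\sigma^2)$. By concavity of $\log\det$,
$$F(T)-F(S)\le\sum_{y\in T\setminus S}\sigma_y-\sum_{x\in S\setminus T}\sigma_x\le\tfrac43\bigl(2\zeta m+K^2/m\bigr)\le\varepsilon K .$$

It remains to treat $k<m<4K/\varepsilon$. Here $\varepsilon K\ge6$, if $C_h$ is large. Put $Y=S\cup T$, so that $|Y|+K\le9K/\varepsilon$. Apply Theorem 5.3 with $\beta=\varepsilon^2/(216\ell)$. The parts have size at most an integer $b\le C_h\ell^{48}\varepsilon^{-6}$, and we may assume that $k\ge6b^2$.

First we merge parts so that each group has equally many points of $S$ and $T$. The imbalances of the parts are integers in $[-b,b]$ with sum zero. They can be ordered so that all partial sums lie in $[-b,b]$. If there are more than $2b+1$ parts, two of the first $2b+2$ partial sums coincide, which gives a group of at most $2b+1$ parts with zero imbalance. Remove it and repeat.

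Call the resulting groups $Y_i$, and put
$$S_i=S\cap Y_i,\qquad T_i=T\cap Y_i,\qquad r_i=\operatorname{rk}_{n^{-12}}\Pi_{Y_i,\,Y\setminus Y_i}.$$
Ranks and errors add under merging, so
$$|S_i|=|T_i|\le3b^2\le k/2,\qquad12\log n\sum_ir_i\le\varepsilon K/2. \tag{6.2}$$

Let $\tau=n^{-11}$ and $\Sigma=I+\Pi/\tau$. For any $X\subseteq V$ put $\Phi(X)=\log\det\Sigma_X$. This function is submodular, and on placements it differs from $F_\tau$ by a constant. Write $\Phi(X\mid X')=\Phi(X\cup X')-\Phi(X')$ and $S_i'=S\setminus S_i$. Applying Lemma 6.2 to each of the at most $n$ placements $S_i'\cup T_i$ gives
$$\sum_i\bigl[\Phi(T_i\mid S_i')-\Phi(S_i\mid S_i')\bigr]\le1. \tag{6.3}$$
Submodularity gives
$$\sum_i\Phi(S_i\mid S_i')\le\Phi(S),\qquad\sum_i\Phi(T_i)\ge\Phi(T). \tag{6.4}$$

Next we show that conditioning on $S_i'$ costs little. The Schur complement formula gives
$$\Phi(T_i)-\Phi(T_i\mid S_i')=-\log\det(I-R_iR_i^\top),\qquad R_i=(\Sigma_{T_i})^{-1/2}\,\Sigma_{T_iS_i'}\,(\Sigma_{S_i'})^{-1/2}.$$
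Since $I\preceq\Sigma\preceq n^{12}I$, we have $I-R_iR_i^\top\succeq n^{-12}I$. Since $\Sigma_{T_iS_i'}=\Pi_{T_iS_i'}/\tau$, at most $r_i$ singular values of $R_i$ exceed $1/n$. Hence
$$\Phi(T_i)-\Phi(T_i\mid S_i')\le12r_i\log n+2|T_i|/n^2. \tag{6.5}$$

Combining (6.2)–(6.5) gives $\Phi(T)-\Phi(S)\le\varepsilon K/2+2$. Therefore
$$F(T)-F(S)\le F_\tau(T)-F_\tau(S)+1\le\varepsilon K/2+3\le\varepsilon K .\qquad∎$$

**Corollary 6.4 (Approximation scheme).** *Under the hypotheses of Theorem 6.3, and given $U$, a placement with $F(S)\ge F^\star-\varepsilon K$ can be found in $n^{O(k)}$ arithmetic operations. For fixed $h$ and $\varepsilon$, this is quasi-polynomial whenever $\log(1/\gamma)\le(\log n)^{O(1)}$.*

*Proof.* Choose $m_*$ rows greedily, each time taking the row with the largest component orthogonal to those already chosen. The squared norms of these components sum to at least $1$ at every step. After adding arbitrary vertices if $m>K$, we have $F\ge-n\log n$.

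Now apply exchanges of at most $k$ sensors as long as one gains more than $\zeta$. Since $F\le0$, there are at most $n\log n/\zeta$ steps, each costing $n^{O(k)}$ operations. The final placement is $(k,\zeta)$-stable. ∎

**Remark 6.5.** After a model update, the search may start from the previous placement, provided it is still nonsingular. Theorem 6.3 applies however the model has changed within Assumption 2.1. If the distance margin of [28] for the new model exceeds $\varepsilon K$ at radius $P$, the search ends within bottleneck distance $P$ of the reference maximizer of that model.

## 7. Why a Restriction on the Graph Is Needed

We now drop the excluded minor. The construction places the hard instances of Di Summa, Eisenbrand, Faenza and Moldenhauer [8] inside a Laplacian eigenspace.

**Theorem 7.1 (Hardness on general graphs).** *There is an $\varepsilon_0>0$ such that finding a placement with $F(S)\ge F^\star-\varepsilon_0K$ is NP-hard for $m=K$. This holds for connected graphs with maximum degree at most $20$, weights in $[1/16,1]$, and $\gamma\ge1/3$.*

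*Proof.* Let $\operatorname{ocp}(H)$ be the largest number of vertex-disjoint odd cycles in a graph $H$. We use two facts from [8, Section 3]. The largest absolute subdeterminant of the unsigned incidence matrix of $H$ is $2^{\operatorname{ocp}(H)}$. For some $c>0$, it is NP-hard to approximate $\operatorname{ocp}(H)$ within an additive $cp$ on graphs with $p$ vertices and maximum degree four. Treating components separately, we may assume that $H$ is connected and has an edge.

Replace each vertex $v$ of $H$, of degree $d_v$, by $d_v$ copies. For each edge $a=uv$, add a vertex $a$. Join it to every copy of $u$ with weight $1/d_u$, and to every copy of $v$ with weight $1/d_v$. Also join every copy of $u$ to every copy of $v$ with weight $1/(d_ud_v)$. The resulting graph has $n\le6p$ vertices and satisfies the degree and weight bounds. Every weighted degree is $2$.

A function supported on the copies of one vertex and summing to zero is an eigenvector with eigenvalue $2$. A function $f$ orthogonal to all of these has a single value $x_v$ on the copies of $v$, and a value $y_a$ at each $a$. For such a function,
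$$\|f\|^2=\sum_{a=uv}(x_u^2+x_v^2+y_a^2),\qquad f^\top Lf=3\|f\|^2-\|Qf\|^2,$$
where $(Qf)_a=x_u+x_v+y_a$. The coordinates $y_a$ show that $QQ^\top\succeq I$. So $L$ has eigenvalue $3$ on $\ker Q$, which has dimension $p$, and all its other eigenvalues are at most $2$. With $K=n-p$, we get $\gamma\ge1/3$.

The space $\ker Q$ is the column span of the $n\times p$ matrix $B$ with row $e_v^\top$ at each copy of $v$ and row $-(e_u+e_v)^\top$ at $a=uv$. Complementary minors of an orthogonal matrix have equal modulus. Hence, for $|S|=K$,
$$\det\Pi_S=\det(I-\Pi)_{V\setminus S}=\frac{(\det B[V\setminus S])^2}{\det B^\top B},$$
where $B[X]$ consists of the rows indexed by $X$. Expanding along the unit rows shows that the largest value of $|\det B[V\setminus S]|$ is $2^{\operatorname{ocp}(H)}$. Thus
$$F^\star=\operatorname{ocp}(H)\log4-\log\det B^\top B .$$
Since $K\le6p$, an error of $\varepsilon_0K$ with $\varepsilon_0$ small determines $\operatorname{ocp}(H)$ to within $cp$. ∎

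## 8. Conclusions

For connected weighted graphs excluding a fixed minor, we proved the following.

- Grounding $O(K\log^5n\log(1/\delta))$ suitable vertices raises the bottom of the spectrum to $(1-\delta)\lambda_{K+1}$.
- When $\gamma>0$, the low-frequency projector divides into parts of size polylogarithmic in $n/\gamma$, with small total numerical rank between them.
- When $\gamma>0$, exchanges of $(\log(n/\gamma)/\varepsilon)^{O(1)}$ sensors reach a log-determinant within $\varepsilon K$ of the optimum, even at critical sampling.

For small $\varepsilon$, the last statement cannot extend to all graphs of bounded degree unless NP has quasi-polynomial algorithms.

Several questions remain. We do not know whether the exchange size can be made independent of $n$ or of $\gamma$, or whether the exponent $2/3$ in Theorem 4.3 can be lowered to $1/2$. For $m<K$, replacing $\varepsilon$ by $\varepsilon m/K$ gives an error of $\varepsilon m$, but the exchange size then grows with $K/m$. It would also be useful to know when exchanges can be limited in travel distance as well as in size, which would join the present guarantee to the movement bounds of [28].
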